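# ChainScan: Context-Free Sequence Prediction in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a next-token predictor that competes with any probabilistic context-free grammar while spending polylogarithmic amortized time per token. Exact prediction with such a grammar is at least as hard as parsing, and the standard algorithms take cubic time. For every weighted grammar $G$ and every string of length $n$, our predictor has log-loss at most $\varepsilon n$ above that of $G$, with high probability. Its total running time is $n\cdot\mathrm{poly}(|G|,\log n,1/\varepsilon)$. The grammar may be ambiguous, and the string need not be drawn from it. We also obtain a single predictor, running in time $n\,\mathrm{polylog}\,n$, with $o(n)$ regret against all context-free grammars at once. This extends near-linear-time universal prediction from finite-state to context-free models. The method adapts the heavy-entry mask, uniform sampling and causal recursion of HyperAttention. Its main new component is an online search that finds a heavy entry in nearly every row of a hidden non-crossing matching, wherever the other heavy entries lie.

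## 1 Introduction

Probabilistic context-free grammars (PCFGs) are the basic model for sequences with nested structure, such as sentences, programs and RNA. Using a PCFG as a language model requires the distribution of the next token given a prefix. The classical algorithms for this task take cubic time in the length of the input [10, 20]. Later work improved the dependence on the grammar size, and Nowak and Cotterell [14] name the cubic dependence on length as a remaining limitation.

Several routes around this cost have been tried. Fast matrix multiplication parses a complete string in time $n^{\omega+o(1)}$ [21], and prefix probabilities reduce to ordinary parsing [15]. This route cannot go below $n^2$. Beam search and particle filters are fast [12], but have no guarantee for general grammars. There are also barriers: faster parsing would give faster algorithms for Boolean matrix multiplication [11] and for $k$-Clique [1].

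Allowing a small error per symbol helps. The closest result we know of is due to Saha [18], who approximates language edit distance to additive error $\varepsilon n$, offline and in near-quadratic time. For models without a stack, much more is known. Lempel–Ziv methods compete with all finite-state machines on every sequence in near-linear time [23, 5], and a short window suffices to predict a hidden Markov model [19]. These guarantees do not extend to grammars. LZ78 is incomparable with pushdown compression [13], and pushdown predictors are strictly stronger than Markov predictors [4]. For example, a random binary palindrome has $n/2$ bits of entropy, but a predictor with a window of length $o(n)$ loses $(1-o(1))n$ bits on it.

We show that vanishing regret per symbol against an arbitrary grammar is achievable in near-linear time. To our knowledge, no truly subquadratic algorithm was known, even with the grammar given and the string sampled from it.

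### 1.1 Problem Statement

A *weighted grammar* $G$ has nonterminals $\mathcal N$, an alphabet $\Sigma$ with $|\Sigma|\ge2$, a start symbol, and rules $X\to YZ$ and $X\to c$ with nonnegative weights. Its size $|G|$ counts symbols and rules. A parse tree is a full binary tree labeled by nonterminals, each leaf of which emits one letter. Its weight is the product of its rule weights.

Let $W_G(x)$ be the total weight of the trees that derive $x$ from the start symbol, and put
$$P_G(x)=\frac{W_G(x)}{\sum_{y\in\Sigma^{|x|}}W_G(y)},$$
with $0/0=0$. The grammar is a PCFG if the rules of each nonterminal have total weight one. In that case $W_G(x)$ is the probability of the sentence $x$, and $W_G(x)\le P_G(x)$.

A *predictor* outputs a distribution $Q(\cdot\mid x_{<t})$ before it sees $x_t$. Write $Q(x_{1:m})=\prod_{t\le m}Q(x_t\mid x_{<t})$. We want a randomized predictor such that, for any $x\in\Sigma^n$, with high probability,
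$$\log\frac{P_G(x_{1:m})}{Q(x_{1:m})}\le\varepsilon n\qquad\text{for all }m\le n. \tag{1}$$
The string is arbitrary but does not depend on the predictor's coins. Logarithms are in base two. Arithmetic operations, comparisons and uniform random integers have unit cost.

Some slack in (1) is needed to escape the parsing barriers. A predictor with zero regret on all of $\Sigma^n$ equals $P_G$, and so decides membership in the language.

### 1.2 Our Contributions

We achieve (1) in time $n\cdot\mathrm{poly}(|G|,\log n,1/\varepsilon)$, with no assumption on the grammar or the string (Theorem 1). We then remove the need to know the grammar (Section 3.1).

Our starting point is HyperAttention, by Han et al. [7]. That algorithm treats a sparse mask of heavy attention entries exactly and handles the remainder by uniform sampling. Its analysis tolerates a small set of badly estimated rows, and it reduces causal attention to unmasked blocks by recursive halving. We use this design, though not its spectral bound or its hashing.

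In our attention matrix, entry $(t,s)$ measures how well the text just before position $s$ predicts the text starting at position $t$. We show that a grammar's advantage over local prediction is carried by at most one heavy entry per row. Entries placed arbitrarily would take quadratically many probes to find, as in the hard instance of Alman and Song [2] that motivates [7]. Ours come from a tree, so they do not cross. The causal recursion of [7] turns them into monotone chains.

The difficulty is that an arbitrary string has many other heavy entries, which can lead a search away from the chain. We never try to tell them apart. Any heavy entry in a row predicts about as well as the intended one, so it suffices to *cover* the rows. Our search samples seeds uniformly and lets a seed explore a larger neighborhood only after it has covered enough new rows. Work spent on a misleading seed is then paid for by the rows that it covers. The algorithm produces no parse, so the reductions of [1, 11] do not apply to it.

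Several ingredients are borrowed. The tree decomposition uses the critical nodes of Gazit, Miller and Teng [6]. The final mixture is a switching scheme in the style of [22, 8]. Extending seeds is familiar from sequence alignment [3], and our density argument is a form of Pliss's lemma [17]. The idea that a wrong candidate is harmless while it performs well also appears in memory-bounded online learning [16].

## 2 Preliminaries

Fix an integer $L$. We first describe the small parts of a parse tree.

**Definition 1 (Types).** A *context of type* $\tau=(X,Y,\ell,r)$ is a parse tree with root $X$ and one special leaf, the *hole*, which is labeled $Y$, emits nothing and has weight one. It emits a string $u\in\Sigma^\ell$ to the left of the hole and $v\in\Sigma^r$ to the right. An ordinary tree with root $X$ and $\ell$ leaves has type $(X,\bot,\ell,0)$. We consider only types with $\ell+r\le L$ and positive total weight. Let $p_\tau(u,v)$ be the fraction of the weight of type $\tau$ that emits $(u,v)$.

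The marginals, conditionals and prefix probabilities of $p_\tau$ take $O(|G|L^3)$ time each. To compute them, add a rule $Y\to\#$ of weight one and run the inside algorithm on $u\#v$, summing over $\Sigma$ at unspecified positions.

Next, let $H$ be a $0/1$ matrix on the cells $(t,s)$ with $s<t$. We call $t$ the row, $s$ the column, and $t-s$ the *lag* of the cell.

**Definition 2 (Matchings and chains).** A set of cells in distinct rows is a *non-crossing matching* if no two of them satisfy $s<s'<t<t'$. It is a *chain* if $t<t'$ implies $s\ge s'$. Lags increase strictly along a chain.

**Definition 3 (Online probing).** In round $t$, an algorithm names a set of cells in row $t$ and then learns their entries. Row $t$ is *covered* if one of these entries is $1$.

For a cell $z=(t_0,s_0)$ and an integer $T\ge1$, define the triangle
$$\Delta(z,T)=\{(t,s):\ t\ge t_0,\ s\le s_0,\ (t-t_0)+(s_0-s)<T\}.$$
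It has $T$ rows, $T$ consecutive lags, and at most $T^2$ cells.

## 3 Algorithm

We first replace the grammar by a product of local distributions joined by a non-crossing matching. We then cover the rows of that matching online and mix the resulting predictions. All proofs are in Appendix A.

**Reducing the grammar to local pieces.** A *piece* is a triple $(\tau,U,V)$, where $U$ and $V$ are possibly empty intervals of positions, $U$ precedes $V$, and their lengths are the $\ell$ and $r$ of $\tau$. If both are nonempty, the cell $(\min V,\max U)$ is the *link* of the piece.

**Lemma 1 (Factorization).** *Let $x\in\Sigma^m$ have $P_G(x)>0$. There are at most $4m/L+1$ pieces $(\tau_i,U_i,V_i)$ whose intervals partition $[m]$, whose links form a non-crossing matching, and which satisfy*
$$P_G(x)\le\prod_i p_{\tau_i}(x_{U_i},x_{V_i}).$$

**Covering a chain.** Algorithm 1 has an integer parameter $B$. It maintains a set of *claimed* rows, shared by all its recursive calls. Every claimed row is covered. We state it depth first, which is convenient for the analysis, and later execute it row by row.

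> **Algorithm 1:** $\mathrm{Scan}(z_0,T,R)$, for a region $R\subseteq\Delta(z_0,T)$
>
> Let $k=\max\{1,\lfloor\log_BT\rfloor\}$ be the *level* of the call. Perform $8B^4T$ trials, each as follows.
>
> 1. Draw a *seed* $z=(t,s)$ uniformly from $\Delta(z_0,T)$. If $z\notin R$, end the trial.
> 2. Probe $z$. If $H_z=0$ or row $t$ is already claimed, end the trial. Otherwise claim row $t$.
> 3. For $j=1,\dots,k-1$:
>    - Let $R_j$ be the cells of $R\cap\Delta(z,B^j)$ in rows $t+B^{j-1}$ and later.
>    - Call $\mathrm{Scan}(z,B^j,R_j)$.
>    - If that call, with its descendants, claimed fewer than $B^{j-1}$ rows, end the trial.

Every region we use is given by bounds on the row, the column and the lag, so membership takes constant time.

**Lemma 2 (Covering a chain).** *Consider a call of level $k$ with $B\ge4k$. Fix any $H$, any initial set of claimed rows, and any chain $\mathcal C\subseteq R$ of ones of $H$.*

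1. *With probability at least $1-e^{-B^3}$, at most $4kT/B$ cells of $\mathcal C$ are in unclaimed rows when the call ends.*
2. *The call and its descendants always draw $O(kB^6T)$ seeds.*
3. *The same probes and claims can be made online, in $O(k)$ time per seed.*

**Causal masking.** Following [7], split the lower triangular matrix into two triangular halves and one full block, and recurse on the halves. In a full block, every column precedes every row. A non-crossing matching therefore meets each block in a chain. Let $\mathrm{CausalScan}$ run a separate online copy of Algorithm 1 on each block.

**Lemma 3 (Covering a matching).** *Let $n\ge2$, $\gamma\in(0,1]$ and $B=\lceil8\log^2(2n)/\gamma\rceil$. On any $H$ with $n$ rows, $\mathrm{CausalScan}$ takes time $n\cdot\mathrm{poly}(B)$. For any fixed non-crossing matching of ones, with probability at least $1-\gamma n^{-4}$, at most $\gamma n$ of its cells are in uncovered rows.*

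**Predicting from the mask.** An *expert* $e$ is a distribution on $\Sigma^r$, where $r=|e|\in[L]$ is its length. We use two kinds.

- The *default experts* $\mathcal D$ are the uniform distributions, together with the marginals of nonempty $u$ and nonempty $v$ under each $p_\tau$.
- The experts $\mathcal E_s$ *at column $s$* are the conditional laws $p_\tau(v\mid u=x_{s-\ell+1:s})$, over all types with $\ell,r\ge1$ for which they are defined.

For each length $r$, define the attention matrix
$$A^{(r)}_{t,s}=\max\{e(x_{t:t+r-1}):\ e\in\mathcal E_s,\ |e|=r\}.$$
The entry is zero if there is no such expert or if $t+r-1>n$. Let $\sigma=\lceil\log|\Sigma|\rceil$. For $r,\rho\in[L]$ and $\theta\in[\sigma L]$, mark the heavy entries by
$$H^{(r,\theta,\rho)}_{t,s}=\mathbf 1\{t\equiv\rho \pmod L\ \text{ and }\ A^{(r)}_{t,s}\ge2^{-\theta}\}. \tag{2}$$

Row $t$ depends on letters that have not yet been revealed at time $t$. The residue $\rho$ handles this delay. When $t\equiv\rho$, every earlier nonzero row has index at most $t-L$, so all earlier rows are determined by $x_{<t}$.

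> **Algorithm 2:** ChainScan
>
> Set $\Lambda=\lceil\log(12|\mathcal N|^2n^3)\rceil$, $L=\lceil20\Lambda/\varepsilon\rceil$ and $\gamma=\varepsilon/(2\sigma^2L^4)$. Start a copy of $\mathrm{CausalScan}$ for each of the $\sigma L^3$ matrices (2). For $t=1,\dots,n$:
>
> 1. Advance each copy with $\rho\equiv t$ until it names its probes in row $t$. Let the mask $M_t$ be the set of all columns named.
> 2. Form the pool $\mathcal P_t=\mathcal D\cup\bigcup_{s\in M_t}\mathcal E_s$.
> 3. For each $c\in\Sigma$, output $Q(c\mid x_{<t})=Q(x_{<t}c)/Q(x_{<t})$, using (3).

The distribution $Q$ describes the following process: choose an expert uniformly from the current pool, emit a block from it, and repeat. Let $F_1=1$, and write $e(w*)$ for the probability that a sample of $e$ begins with $w$. Then
$$F_t=\sum_{i<t}\frac{F_i}{|\mathcal P_i|}\sum_{\substack{e\in\mathcal P_i\\|e|=t-i}}e(x_{i:t-1}),\qquad Q(x_{1:t})=\sum_{i\le t}\frac{F_i}{|\mathcal P_i|}\sum_{\substack{e\in\mathcal P_i\\|e|>t-i}}e(x_{i:t}*). \tag{3}$$
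Only indices $i\ge t-L$ contribute. If $L>n$, we use instead an exact mixture described in the proof.

**Main Theorem.** The three lemmas give the following guarantee.

**Theorem 1 (ChainScan guarantee).** *Let $G$ be any weighted grammar, $n\ge2$ and $\frac{\log n}{n}\le\varepsilon\le1$. For every $x\in\Sigma^n$, ChainScan satisfies (1) with probability at least $1-n^{-3}$. Its total running time is always at most $n\cdot\mathrm{poly}(|G|,\log n,1/\varepsilon)$.*

In particular, for every $\delta>0$ there is $c>0$ such that any fixed grammar can be matched up to regret $n^{1-c}$ in time $O(n^{1+\delta})$. The theorem also covers the usual language-modeling tasks.

**Corollary 1 (Language modeling).** *The following hold within the same time bound.*

1. *Let $x$ be drawn from $P_G$ on $\Sigma^n$. The KL divergence from the true next-token law to the prediction, averaged over positions, $x$ and the coins, is at most $\varepsilon+(\sigma+1)n^{-3}$. Also, $|\log Q(x)-\log P_G(x)|\le\varepsilon n$ with probability at least $1-2/n$.*
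2. *Let $G$ be a PCFG whose derivations terminate almost surely, and let $\pi_G(x)$ be the probability that a sentence begins with $x$. Then (1) can be achieved with $\pi_G$ in place of $P_G$.*

### 3.1 Unknown Grammars

Theorem 1 holds for every string, so it applies even when the grammar is misspecified. We can therefore learn the grammar by mixing over candidates.

**Corollary 2 (Agnostic online learning).** *Let $n$ and $\varepsilon$ be as in Theorem 1, and let $g=q^3+q|\Sigma|$. There is a predictor with running time $n\,(11/\varepsilon)^g\,\mathrm{poly}(g,\log n,1/\varepsilon)$ such that, for every $x\in\Sigma^n$, with probability at least $1-n^{-3}$,*
$$\sup_G\ \log\frac{W_G(x)}{Q(x)}\le4\varepsilon n+g\log\frac{11}{\varepsilon}.$$
*The supremum is over all PCFGs with $q$ nonterminals.*

For fixed $\varepsilon$ and $\Sigma$, the time is $n^{1+o(1)}$ whenever $q=o(\log^{1/3}n)$. Finally, one predictor can serve all grammars and all lengths.

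**Corollary 3 (Universal prediction).** *Fix $\Sigma$. There is a randomized predictor, with no parameters, that processes the first $n$ letters in time $n\,\mathrm{polylog}\,n$. For every infinite sequence $x$, almost surely, every weighted grammar $G$ satisfies*
$$\limsup_{n\to\infty}\frac1n\log\frac{P_G(x_{1:n})}{Q(x_{1:n})}\le0.$$

## 4 Conclusion

A context-free grammar can be matched in log-loss, up to a vanishing amount per token, in near-linear time and without parsing. Its long-range dependencies form a non-crossing set of heavy attention entries. The rows of such a set can be covered online by uniform sampling and recursive search.

The result is asymptotic. The polynomial in Theorem 1 has a degree of several dozen, which we have not optimized, and we report no experiments. We leave open whether the predictor can be made deterministic, and whether it can handle strings chosen in response to its predictions.

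## A Omitted proofs

**Proof of Lemma 1.** Consider a parse tree with $m$ leaves. For a node $\nu$ with $|\nu|$ leaves below it, let $h(\nu)=\lceil|\nu|/L\rceil$. If $\nu$ has children $\nu_1,\nu_2$, then
$$h(\nu_1)+h(\nu_2)\le h(\nu)+1. \tag{4}$$
Call $\nu$ *critical* if $h(\nu)$ exceeds both $h(\nu_1)$ and $h(\nu_2)$.

*Counting critical nodes.* A subtree with $h=1$ has no critical node. We show by induction that a subtree with $h(\nu)\ge2$ has at most $2h(\nu)-3$.

If $\nu$ is not critical, one child has the same value of $h$, and by (4) the other has value $1$. The bound is inherited. If $\nu$ is critical, there are three cases.

- Both children have value $1$. The count is $1\le2h(\nu)-3$.
- Only one child has value $h'\ge2$. The count is at most $2h'-2\le2h(\nu)-4$.
- Both have value at least $2$. The count is at most $2h(\nu_1)+2h(\nu_2)-5\le2h(\nu)-3$, by (4).

So the tree has at most $2m/L$ critical nodes.

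*Forming the pieces.* Call the root and the children of critical nodes *tops*. There are at most $4m/L+1$ of them. A top with $h=1$ contributes its whole subtree. From a top $\nu$ with $h\ge2$, descend through children with the same value of $h$ to the first critical node $\mu$, which may be $\nu$ itself. This top contributes the context with root $\nu$ and hole $\mu$. The context emits $|\nu|-|\mu|<L$ letters.

The resulting intervals partition $[m]$. The positions strictly between the ends of a link are exactly the leaves below its hole. A piece with one leaf below a critical node lies entirely below that node. Hence the links do not cross, and their rows are distinct because the intervals are disjoint.

*Factorization.* Let the *skeleton* of the tree record the labels and spans of its tops and critical nodes. It determines all the triples $(\tau_i,U_i,V_i)$.

Replacing any piece by another tree or context of the same type preserves the skeleton. Indeed, every node on the path from the top to the hole has size between $|\mu|$ and $|\nu|$, and so has the same value of $h$. Every other node of the piece has value $1$. No new critical node appears.

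The trees with a given skeleton are therefore obtained by choosing the pieces freely. The weight of such a tree is the product of the piece weights and the weights of the rules at critical nodes, and the skeleton fixes those rules. Draw a tree with $m$ leaves with probability proportional to its weight. Given its skeleton, it emits $x$ with probability $\prod_ip_{\tau_i}(x_{U_i},x_{V_i})$. Since $P_G(x)$ is the average of this quantity over skeletons, some skeleton attains at least $P_G(x)$. ∎

**Proof of Lemma 2.** *Part 1.* We use induction on $k$. The case $k=1$ is the argument below with no recursive calls.

Condition on everything before some trial of the call, and let $\mathcal C'$ be the cells of $\mathcal C$ in unclaimed rows. Suppose that
$$|\mathcal C'|>4kT/B. \tag{5}$$
Put $\beta=(4k-2)/B\le1$. Call $z\in\mathcal C'$ *regular* if, for every $1\le j<k$, at least $\beta B^j$ cells of $\mathcal C'$ have lag in $[\mathrm{lag}(z),\mathrm{lag}(z)+B^j)$.

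We first count the regular cells. Take the irregular cell of least lag and an interval witnessing its irregularity. Repeat with the next irregular cell beyond that interval. This gives disjoint intervals that contain the lags of all irregular cells. In each of them, $\mathcal C'$ has density below $\beta$. Their total length is at most $T+B^{k-1}-1\le T+T/B$. So at most
$$\beta(T+T/B)\le(4k-1)T/B$$
cells are irregular. By (5), more than $T/B$ cells are regular, and the seed is regular with probability at least $1/(BT)$.

Suppose the seed $z=(t,s)$ is regular. It claims row $t$. Fix $j<k$ and suppose the trial reaches its $j$-th recursive call. Since $\mathcal C'$ is a chain, the cells counted in the definition of regularity lie in $R\cap\Delta(z,B^j)$. There are at least $(4k-2)B^{j-1}$ of them, and at most $B^{j-1}$ lie in rows before $t+B^{j-1}$. Thus
$$|\mathcal C'\cap R_j|\ge(4k-3)B^{j-1}.$$
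The rows of these cells are still unclaimed, because the trial has so far touched only rows before $t+B^{j-1}$.

The recursive call has level $j$ and uses fresh coins. By induction, except with probability $e^{-B^3}$, it leaves at most $4jB^{j-1}\le(4k-4)B^{j-1}$ of these cells in unclaimed rows. It then claims at least $B^{j-1}$ rows, and the trial continues. All $k-1$ calls behave in this way with probability at least $1-ke^{-B^3}\ge1/2$.

Call a trial *successful* if it claims at least $B^{k-2}$ rows. For $k=1$ the seed's own row suffices, and for $k\ge2$ the last recursive call supplies them. We have shown that, whenever (5) holds, the trial succeeds with conditional probability at least $1/(2BT)$. On the other hand, there are only $T<B^{k+1}$ rows, so fewer than $B^3$ trials can succeed.

Call a trial *good* if it succeeds or if (5) is false at its start. The number of good trials stochastically dominates $\mathrm{Bin}(8B^4T,1/(2BT))$, which has mean $4B^3$. The set $\mathcal C'$ only shrinks. So if (5) holds at the end, it held throughout, and fewer than $B^3$ trials were good. A binomial variable with mean $a$ falls below $(1-\eta)a$ with probability at most $e^{-\eta^2a/2}$ [9]. With $\eta=3/4$, the failure probability is at most $e^{-9B^3/8}\le e^{-B^3}$.

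*Part 2.* The top call draws $8B^4T$ seeds. Each recursive call of level $1$ follows a claim by its own seed, so there are at most $T$ such calls.

Each recursive call of level $j\ge2$ follows a call of level $j-1$, in the same trial, that claimed at least $B^{j-2}$ rows. Calls of equal level are never nested, and each row is claimed once. Their sets of claimed rows are therefore disjoint.

Hence, for every $j\ge1$, there are at most $T/B^{j-2}$ recursive calls of level $j$. Each draws $8B^{4+j}$ seeds of its own. This gives at most $8B^6T$ seeds per level.

*Part 3.* Identify each potential trial with its address in the recursion tree, and regard its coins as fixed in advance. The depth-first execution has two properties.

- **(a)** An initially unclaimed row is claimed by the probe with the earliest address among the probes in that row that return $1$.
- **(b)** Whether a seed in row $t$ makes its $j$-th recursive call depends only on claims in rows before $t+B^{j-1}$. That call and its descendants probe only rows $t+B^{j-1}$ and later.

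Now sweep the rows in order. The top call is launched at the start. When a call is launched, draw all its seeds and file those in its region under their rows.

At the start of a round, launch every recursive call whose first row is the current one and whose condition holds. By (b), these conditions are already determined. Then probe all the seeds filed under the row. Award the claim by (a), and update the claim counters of the at most $k$ calls above the winning seed.

By induction on the row, the sweep makes exactly the probes and claims of the depth-first execution. Addresses have length $O(k)$, which gives the time bound. ∎

**Proof of Lemma 3.** Pad $H$ with zero rows until the number of rows is a power of two, $n'<2n$. Each dyadic interval of length $T\ge2$ defines a block, with columns in its left half and rows in its right half. These blocks partition the cells.

Let $z_0$ be the cell in the first row and last column of a block. The block lies in $\Delta(z_0,T)$. Run $\mathrm{Scan}$ with the block as its region and with its own, initially empty, set of claimed rows. Its level satisfies $k\le\log(2n)\le B/4$.

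If two cells of the matching in one block had $t<t'$ and $s<s'$, then $s<s'<t<t'$, which is a crossing. So Lemma 2 applies in each block.

There are fewer than $2n$ blocks, and their values of $T$ sum to $n'\log n'\le2n\log(2n)$. Except with probability $2ne^{-B^3}\le\gamma n^{-4}$, the number of cells in uncovered rows is at most
$$\frac{4\log(2n)}{B}\cdot2n\log(2n)\le\gamma n.$$
Summing parts 2 and 3 of Lemma 2 over the blocks gives the running time. ∎

**Proof of Theorem 1.** Suppose first that $L>n$. Let $Q$ choose $m\in[n]$ uniformly, emit a sample of $P_G$ on $\Sigma^m$, and continue with uniform letters. If no string of length $m$ has positive weight, it uses uniform letters throughout. The regret is at most $\log n\le\varepsilon n$ for every $m$. The inside algorithm computes the predictions in time $\mathrm{poly}(|G|,L)$. From now on, assume $L\le n$.

*Validity and time.* For fixed coins, $\mathcal P_t$ and $F_t$ depend only on $x_{<t}$. Sum the formula for $Q(x_{1:t})$ in (3) over $x_t$. The term $i=t$ gives $F_t$, which supplies the experts with $|e|=t-i$ missing from the other terms. The sum is therefore $Q(x_{<t})$. The uniform experts make $Q$ positive, so $Q$ is a valid predictor.

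By Lemma 3, all the copies together make $n\cdot\mathrm{poly}(\sigma,L,1/\varepsilon)$ probes. Each probe involves at most $|\mathcal N|^2L^2$ experts, and $|\mathcal D|\le11|\mathcal N|^2L^2$. Each occurrence of an expert needs $O(L|\Sigma|)$ evaluations, at cost $O(|G|L^3)$ each. This proves the time bound. It also shows that
$$|\mathcal P_t|\le(n+10)|\mathcal N|^2L^2\le2^{\Lambda-1}.$$

*Covering the links.* Fix $x$, which fixes the matrices (2). Fix $m\le n$ with $P_G(x_{1:m})>0$, and take the pieces given by Lemma 1 for $x_{1:m}$. They do not depend on the coins.

For a piece with link $(t,s)$, let $r=|V|$ and $y=-\log p_\tau(x_V\mid x_U)$. If $y<\sigma r$, assign the link to the matrix with length $r$, threshold $\theta=\lfloor y\rfloor+1$ and residue $\rho\equiv t$. The link is a one of that matrix. The links assigned to any one matrix form a non-crossing matching.

Apply Lemma 3, with a union bound over the $\sigma L^3\le1/\gamma$ matrices and the $n$ values of $m$. With probability at least $1-n^{-3}$, for every $m$, at most $\sigma L^3\gamma n$ assigned links lie in rows left uncovered in their own matrix. Call these links *missed*, and assume this event.

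*Regret.* For each nonempty interval of each piece, we choose an expert of the right length from the pool at the interval's first position. The loss of an expert on an interval $I$ is $-\log e(x_I)$.

- For $U$, use the marginal of $u$ under $p_\tau$. For $V$ with $U$ empty, use the marginal of $v$.
- For $V$ with a link and $y\ge\sigma r$, use the uniform expert. Its loss is at most $y$.
- For $V$ with an assigned link that is not missed, some probed column supplies an expert with loss at most $\theta\le y+1$. Use it.
- For $V$ with a missed link, use the uniform expert. Its loss is at most $\sigma L$.

The intervals partition $[m]$, and there are at most $8m/L+2\le10n/L$ of them. By (3), $Q(x_{1:m})\ge F_{m+1}$. In turn, $F_{m+1}$ is at least the product of $e(x_I)/|\mathcal P_{\min I}|$ over the intervals and their chosen experts. With Lemma 1, this gives
$$-\log Q(x_{1:m})\le-\log P_G(x_{1:m})+\frac{10n}{L}\Lambda+\sigma L^3\gamma n\cdot\sigma L.$$
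Each of the last two terms is at most $\varepsilon n/2$. ∎

**Proof of Corollary 1.** For part 1, note that (1) always holds when $L>n$. When $L\le n$, using $\lceil n/L\rceil$ uniform experts shows that $-\log Q(x)\le(\sigma+1)n$ always. In either case,
$$\mathbb E\log\frac{P_G(x)}{Q(x)}\le\varepsilon n+(\sigma+1)n^{-2}.$$
The chain rule for KL divergence gives the first claim. For the second, Markov's inequality gives $\Pr[Q(x)>2^{\varepsilon n}P_G(x)]\le2^{-\varepsilon n}\le1/n$, and (1) bounds the other direction.

For part 2, remove the unreachable nonterminals. Let $W_X$ and $\pi_X$ be the sentence and prefix probabilities starting from $X$. Put $K_{X,Y}=\sum_Zw(X\to YZ)$, where $w$ denotes rule weights. The Jelinek–Lafferty recursion ([10]; see [14, Lemma 1]) states that, with $\xi=(I-K)^{-1}=\sum_{i\ge0}K^i$,
$$\pi_X(c)=\sum_{X'}\xi_{X,X'}\,w(X'\to c)$$
for a letter $c$, and for $|x|\ge2$,
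$$\pi_X(x)=\sum_{X',Y,Z}\xi_{X,X'}\,w(X'\to YZ)\sum_{x=uv}W_Y(u)\,\pi_Z(v),$$
where $u$ and $v$ are nonempty.

Add a nonterminal $X^\circ$ for each $X$, with rules $X^\circ\to c$ and $X^\circ\to YZ^\circ$ carrying these coefficients. Starting from the copy of the start symbol, we get a prefix grammar $G^\circ$ with $W_{G^\circ}=\pi_G$ (compare [15]). The prefix probabilities of a given length sum to at most one, so $\pi_G\le P_{G^\circ}$. Apply Theorem 1 to $G^\circ$. ∎

**Proof of Corollary 2.** Each nonterminal has $d=q^2+|\Sigma|$ possible rules. Let $D=\lceil d/\varepsilon\rceil$, and replace each rule probability $p$ by $\lceil Dp\rceil/(D+d)$. The new weight is at least $p/(1+\varepsilon)$, and the new weights of each nonterminal sum to at most one. The number of grammars $G'$ obtained is at most
$$\binom{D+2d}{d}^{q}\le(11/\varepsilon)^g.$$
A tree with $n$ leaves uses $2n-1$ rules, so
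$$W_G(x)\le(1+\varepsilon)^{2n}W_{G'}(x)\le2^{3\varepsilon n}P_{G'}(x).$$
Run ChainScan for every $G'$, and let $Q$ be the average of the resulting distributions on $\Sigma^n$. Averaging costs at most $g\log(11/\varepsilon)$ bits. Apply Theorem 1 to the grammar $G'$ that maximizes $P_{G'}(x)$. ∎

**Proof of Corollary 3.** Enumerate the grammars with rational weights as $G_1,G_2,\dots$, so that $G_i$ can be written down in time $\mathrm{poly}(i)$.

For $j\ge4$ and $i\le j$, define $Q_{i,j}$ as follows. It predicts uniformly up to time $\lfloor2^j/j\rfloor$ and after time $2^j$. In between, it follows ChainScan for $G_i$ with horizon $2^j$ and $\varepsilon=1/j$, run on the whole prefix. Let $Q$ be the mixture that gives $Q_{i,j}$ weight $2^{3-j}/j$. These weights sum to one.

By time $n$, only components with $2^j=O(n\log n)$ have started. The others are still uniform and can be merged into one term. The total time is therefore $n\,\mathrm{polylog}\,n$.

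The failure probabilities sum to at most $\sum_jj2^{-3j}<\infty$. By the Borel–Cantelli lemma, almost surely all but finitely many of the runs satisfy (1). Fix $i$, let $n$ be large, and take $j=\lceil\log n\rceil$. Then
$$\log\frac{P_{G_i}(x_{1:n})}{Q(x_{1:n})}\le(1+\sigma)\frac{2^j}{j}+j+\log j=o(n).$$

Finally, fix any $G$ and any $\alpha>0$. Some $G_i$ has the same rules, with each weight between $1$ and $1+\alpha$ times that in $G$. Then $P_G(x_{1:n})\le(1+\alpha)^{2n}P_{G_i}(x_{1:n})$. Letting $\alpha\to0$ completes the proof. ∎
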